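# THREE THEOREMS ON THE RATE OF THE GALERKIN AND LEAST SQUARES METHODS FOR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an equation with a $k$-strongly monotone, $m$-Lipschitz operator in Hilbert space, and put $\kappa=m/k$. Let each approximation be sought in the span of all preceding residuals. For linear operators, the Galerkin and least squares methods then have asymptotic convergence factor at most $1-c/\kappa$. We show that for nonlinear operators the worst factors, as $\kappa\to\infty$, are $1-(2+o(1))/\kappa^2$ and $1-(\frac12+o(1))/\kappa^2$ respectively.

Kachurovskii $^{(1)}$ proved that the method of least squares converges for equations with strongly monotone operators. In the same note he solved Lipschitz equations by the simple iteration $x\mapsto x-km^{-2}F(x)$, whose factor is $\sqrt{1-\kappa^{-2}}$ (cf. $^{(2)}$). One may hope to improve this factor by keeping all the residuals and applying a projection method on their span. For linear equations this reduces the number of steps from order $\kappa^2$ to order $\kappa$. The three theorems below show how little of this gain survives for nonlinear equations.

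By the first theorem, for large $\kappa$ the Galerkin method gains asymptotically a factor of four in the worst case, and no more. By the second, the method of least squares asymptotically gains nothing. The third concerns operators that are nearly linear on every small scale. In that class it gives the exact worst factor of the Galerkin method for each $\kappa$, and it shows that least squares regains the order $\kappa$.

**1.** Let $H$ be a real Hilbert space and $0<k<m$. Denote by $\mathcal M(k,m)$ the class of operators $F:H\to H$ with

$$(F(x)-F(y),x-y)\ge k\|x-y\|^2,\qquad \|F(x)-F(y)\|\le m\|x-y\|,\qquad \forall x,y\in H.$$

Such an operator has a unique zero $x^*$. In $\ell_2$ it satisfies the hypotheses of both Theorem 1 and Theorem 2 of $^{(1)}$. Put $\kappa=m/k$, $\beta=\arccos(1/\kappa)$ and $\mu=\sin\beta$. Starting from $V_0=\{0\}$, consider the process

$$u_n\in V_n,\qquad r_n=F(u_n),\qquad V_{n+1}=V_n+\mathbb Rr_n. \tag{1}$$

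In the *Galerkin method*, $u_n$ is the unique element of $V_n$ with $F(u_n)\perp V_n$. In the *method of least squares*, $u_n$ is a point of absolute minimum of $\|F\|$ on $V_n$, as in $^{(1)}$.

Write $\rho_n=\|r_n\|$ and $z_n=u_n-x^*$, so that $k\|z_n\|\le\rho_n\le m\|z_n\|$. The *factor* of the process is $\limsup\|z_n\|^{1/n}=\limsup\rho_n^{1/n}$. In proving upper estimates we assume that no $r_n$ vanishes, since otherwise the process stops at $x^*$.

For linear $F$ the two methods are the full orthogonalization method and GMRES, and they generate the same spaces. The bound $\mu$ is then Elman's estimate $^{(3)}$. Beckermann, Goreinov and Tyrtyshnikov $^{(4)}$ lowered the factor to

$$2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac{4}{3\sqrt3\,\kappa}+O(\kappa^{-2}),$$

and the constant here is best possible $^{(5)}$. For nonlinear $F$, a factor $1-c/\kappa$ is achieved by methods of extragradient type $^{(6)}$. If $F$ is a gradient, the Galerkin method is the Ritz method and has factor at most $1-c/\sqrt\kappa$ (see $^{(7,8)}$), although some versions with bounded memory fail to accelerate $^{(9)}$. The method usually called nonlinear GMRES $^{(10,11)}$ differs from (1), since it minimizes a linear model of the residual.

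**Theorem 1.** *For all $0<k<m$ the following assertions hold.*

I. *For every $F\in\mathcal M(k,m)$ and every integer $N\ge2$, the factor of the Galerkin method is at most $\left(1+4(N-1)/\kappa^2\right)^{-1/(2N)}$.*

II. *In $\ell_2$ there is an operator $F\in\mathcal M(k,m)$ whose Galerkin approximations satisfy*

$$\lim_{n\to\infty}\|u_n-x^*\|^{1/n}=q,\qquad q=\sin\frac{\pi\beta}{2\pi-2\beta}. \tag{2}$$

*Consequently, the worst factor of the Galerkin method is $1-2\kappa^{-2}+O(\kappa^{-3})$ as $\kappa\to\infty$.*

**Proof.** I. The vectors $e_n=r_n/\rho_n$ are orthonormal. Put $d_n=\operatorname{dist}(x^*,V_n)$ and $a_n=-(x^*,e_n)$. Then $d_{n+1}^2=d_n^2-a_n^2$, and $(z_j,e_n)=a_n$ for $j\le n$. Strong monotonicity gives

$$\|z_n\|\ge d_n\ge a_n\ge k\|z_n\|^2/\rho_n\ge\|z_n\|/\kappa. \tag{3}$$

Let $i,j$ run over $n,\dots,n+N-1$. Let $s_j$ be the projection of $z_j$ onto $V_{n+N}$, and put $d=d_{n+N}$ and $w=\sum\rho_j^{-1}$. We have $\|z_j\|^2=\|s_j\|^2+d^2$. The Lipschitz condition gives $m^2\|s_i-s_j\|^2\ge\rho_i^2+\rho_j^2\ge2\rho_i\rho_j$ for $i\ne j$. Hence

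$$w\sum_j\frac{\|s_j\|^2}{\rho_j}=\Big\|\sum_j\frac{s_j}{\rho_j}\Big\|^2+\sum_{i<j}\frac{\|s_i-s_j\|^2}{\rho_i\rho_j}\ge\frac{N(N-1)}{m^2}.$$

By (3),

$$\sum_j a_j\ge k\Big(wd^2+\frac{N(N-1)}{m^2w}\Big)\ge\frac{2d}{\kappa}\sqrt{N(N-1)}.$$

Therefore $\sum a_j^2\ge4(N-1)d^2/\kappa^2$, that is,

$$d_n^2\ge\left(1+4(N-1)/\kappa^2\right)d_{n+N}^2.$$

Together with (3), this proves I.

II. We construct linear operators in finite dimensions and then make them act on different scales.

a) *The linear operators.* We use the conformal map of a circular segment, as is done in $^{(4)}$, but for the segment

$$\Omega=\{b\in\mathbb C:\ \operatorname{Re}b\ge k|b|^2,\ \ \operatorname{Re}b\ge k/m^2\}.$$

Its corners are $b_\pm=e^{\pm\mathrm i\beta}/m$. The function $(b_--b)/(b-b_+)$ maps the complement of $\Omega$ in the Riemann sphere onto the sector $0<\arg<2\pi-2\beta$. It sends $0$ to $e^{\mathrm i(\pi-2\beta)}$ and $\infty$ to $e^{\mathrm i\pi}$. Raising to the power $\alpha=\pi/(2\pi-2\beta)$ gives the upper half-plane. There the pseudohyperbolic distance between the two points is $\sin\alpha\beta/\sin\alpha(\pi-\beta)=q$.

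Thus there is a unique conformal map $\varphi$ of $\{|\zeta|>1\}\cup\{\infty\}$ onto the complement of $\Omega$ with $\varphi(\infty)=0$ and $\varphi(1/q)=\infty$. By uniqueness it commutes with conjugation, and it extends continuously to the unit circle. Separating the pole, we obtain

$$\varphi(\zeta)=\frac{\gamma}{1-q\zeta}+\sum_{j\ge1}c_j\zeta^{-j}$$

with real coefficients. On the circle, therefore, $\hat\varphi(j)=\gamma q^j$ for $j\ge0$. Since $\gamma$ is the mean of $\operatorname{Re}\varphi$, we have $0<\gamma\le1/k$.

Let $B$ be the $L\times L$ matrix with entries $B_{ln}=\hat\varphi(l-n)$. The boundary values of $\varphi$ lie in $\Omega$, so Parseval's identity gives

$$(B\xi,\xi)\ge k\|B\xi\|^2,\qquad (B\xi,\xi)\ge km^{-2}\|\xi\|^2,\qquad\forall\xi\in\mathbb R^L.$$

Put $C=\left((B+B^T)/(2k)-B^TB\right)^{1/2}$ and $G\xi=C\xi\oplus B\xi\in\mathbb R^{2L}$. Then $k\|G\xi\|^2=(B\xi,\xi)$ and $\|\xi\|\le m\|G\xi\|$. On the range of $G$ define $A(G\xi)=0\oplus\xi$. On this subspace the operator $S=A-kI$ satisfies

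$$(Sx,x)=0,\qquad\|Sx\|^2\le(m^2-k^2)\|x\|^2.$$

By Krein's theorem $^{(12)}$, a bounded symmetric operator given on a subspace has a self-adjoint extension to the whole space with the same norm. Apply this to $\mathrm iS$ in the complexification, divide by $\mathrm i$, and take the real part of the resulting matrix. This extends $S$ to a real skew-symmetric operator without increasing its norm.

For every $L$ we have thus obtained a linear operator $A\in\mathcal M(k,m)$ on $\mathbb R^{2L}$ such that, in the standard basis $e_0,\dots,e_{2L-1}$,

$$(A^{-1}e_n,e_l)=\gamma q^{l-n},\qquad L\le n\le l<2L. \tag{4}$$

b) *Passage between scales.* Let $A_i$ be uniformly bounded linear operators, and let $I_i\subset(0,\infty)$ be disjoint closed intervals descending to zero. Put $A(s)=A_i$ on $I_i$. Continue $A(s)$ affinely in $\ln s$ across the gaps, and as a constant to the right of the first interval.

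Let $\ell_i$ be the logarithmic length of the gap after $I_i$. When $\|z\|$ lies in that gap, the derivative of $A(\|z\|)z$ in a unit direction $v$ differs from $A(\|z\|)v$ by at most

$$\|A_i-A_{i+1}\|/\ell_i. \tag{5}$$

This device is familiar from John's slowly turning maps $^{(13)}$.

All our maps will be continuous at zero and locally Lipschitz elsewhere. To place such a map $\Phi$ in $\mathcal M(k,m)$, it suffices to verify $(\dot\Phi,v)\ge k$ and $\|\dot\Phi\|\le m$ almost everywhere on each segment that misses zero. Here the dot denotes the derivative in the unit direction $v$ of the segment.

c) *The nonlinear operator.* Let $e_0,e_1,\dots$ be the basis of $\ell_2$, and let $E_n=\operatorname{span}(e_0,\dots,e_{n-1})$. Divide the indices into the blocks $J_0=\{0\}$ and $J_i=\{2^{i-1},\dots,2^i-1\}$, $i\ge1$. Put

$$\eta_i=\frac{m-k}{4(i+2)},\qquad k_i=k+2\eta_i,\qquad m_i=m-2\eta_i.$$

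For $i\ge1$ apply a) in $E_{2^i}$, with $L=2^{i-1}$ and constants $k_i,m_i$. Denote the resulting operator by $A_i'$ and the constants in (4) by $\gamma_i,q_i$. Then $q_i\uparrow q$. Extend $A_i'$ as $k_iI$ on $E_{2^i}^\perp$. Put also $A_0'=k_0I$ and $\gamma_0=1/k_0$.

Let $D$ be a large constant with $e^{-D}\le q$. Define $\rho_0=1$ and $\rho_{n+1}=q_i\rho_n$ when $n,n+1\in J_i$. When $n$ is the last index of $J_i$, put $\rho_{n+1}=e^{-D(i+1)}\rho_n$. For $n\in J_i$ put

$$a_n=\gamma_i\rho_n,\qquad y_n=\sum_{l\ge n}a_le_l,\qquad z_n=\rho_n(A_i')^{-1}e_n+y_{2^i}.$$

By (4), $z_n\in y_0+E_n$. Now let $\psi_i=\sum_{n\in J_i}e_n/\rho_n$ and

$$A_ix=A_i'x-k_i(A_i'x,\psi_i)\,y_{2^i}.$$

Then $A_iz_n=\rho_ne_n$ for $n\in J_i$. Summing geometric series gives

$$\|A_i-A_i'\|\le m^2\|\psi_i\|\,\|y_{2^i}\|\le\frac{m^2e^{-D(i+1)}}{k(1-q^2)}.$$

For large $D$ this is at most $\eta_i$ for every $i$, so that $A_i\in\mathcal M(k+\eta_i,m-\eta_i)$. In particular, for $n\in J_i$ the norm $\|z_n\|$ lies in

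$$I_i=\Big[\min_{l\in J_i}\rho_l/m,\ \max_{l\in J_i}\rho_l/k\Big].$$

The gaps have lengths $\ell_i=D(i+1)-\ln\kappa$. For large $D$ we have $\ell_i\ge 2m/\eta_{i+1}$ for every $i$, so the quantity (5) is at most $\eta_{i+1}$. The classes $\mathcal M$ are convex, and hence $\Phi(z)=A(\|z\|)z$ belongs to $\mathcal M(k,m)$.

Put $F(x)=\Phi(x+y_0)$. The point $u_n=z_n-y_0$ lies in $E_n$, and $F(u_n)=\rho_ne_n\perp E_n$. By induction, $V_n=E_n$ and the $u_n$ are the Galerkin approximations. The ends of the blocks contribute $O(\ln^2n)$ to $\ln\rho_n$, and $q_i\to q$. This proves (2).

Finally, both $q$ and the bound in I with $N=\lceil\kappa\rceil$ equal $1-2\kappa^{-2}+O(\kappa^{-3})$. ∎

**2.** We turn to the method of least squares. Although it makes each residual as small as the current space allows, its worst case is slower than that of the Galerkin method.

**Theorem 2.** *For every $F\in\mathcal M(k,m)$ the method of least squares satisfies $\rho_{n+1}\le\mu\rho_n$. For every $\varepsilon>0$ there is a $\kappa_0$ such that, whenever $\kappa\ge\kappa_0$, some $F\in\mathcal M(k,m)$ in $\ell_2$ has uniquely determined least squares approximations with*

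$$\lim_{n\to\infty}\|u_n-x^*\|^{1/n}\ge1-\frac{1+\varepsilon}{2\kappa^2}.$$

*Consequently, as $\kappa\to\infty$ the worst factor is $1-(\frac12+o(1))\kappa^{-2}$, as for the simple iteration.*

**Proof.** The point $u_n-tr_n$ lies in $V_{n+1}$, and for $t>0$

$$\|F(u_n-tr_n)\|^2\le(1-2kt+m^2t^2)\rho_n^2.$$

Taking $t=k/m^2$ gives the first assertion. This is the classical calculation of $^{(1-3)}$.

In the example, the operator will be close to a rotation in a certain plane near each approximation. Two steps taken at the same place would reveal the second direction of that plane. We arrange for the absolute minimum to move elsewhere after every step.

Fix $0<\delta<1/4$. Let $\omega$ be sufficiently large in terms of $\delta$, and put

$$M=1+\delta\omega,\qquad c=\sqrt{1+\delta^2},\qquad\lambda=\omega/\sqrt{1+\omega^2}.$$

a) *A map of the plane.* For $p\in\mathbb C$ put $\tau=\ln(\delta\omega|p|/4)$ and $R(p)=g(\tau)p$, where

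$$g(\tau)=\begin{cases}1+\mathrm i\omega,&\tau\le0,\\ 1+\delta\omega\tau+\mathrm i\omega,&0\le\tau\le1,\\ M+\mathrm i\omega(1-\delta(\tau-1)),&1\le\tau\le1+1/\delta,\\ M,&\tau\ge1+1/\delta.\end{cases}$$

The derivative of $R$ in a unit direction $v$ is $gv+g'\,(p,v)\,p/|p|^2$. The second term has modulus at most $\delta\omega$. In the second range of $\tau$ its scalar product with $v$ is nonnegative, and in the third range $\operatorname{Re}g=1+\delta\omega$. Hence

$$R\in\mathcal M\big(1,\,1+(1+2\delta)\omega\big),\qquad|R(p)|\ge\delta\omega|p|,\qquad|R(p)-Mp|\le8\delta^{-1}e^{1+1/\delta}. \tag{6}$$

b) *The operator.* Let $H$ have the orthonormal basis $h,h',e_0,e_1,\dots$, and let $W$ be the closed span of the $e_n$. Keep the notation $E_n$ and $J_i$ of Section 1.

Put $\sigma_1=1$ and $\sigma_{n+1}=\lambda\sigma_n$ inside each block. At the end of a block put $\sigma_{n+1}=e^{-\omega}\sigma_n/M$. For $i\ge1$ let $Q_i$ be the orthogonal projection onto $E_{2^{i-1}}^\perp$, and put

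$$A_i=I+\delta\omega Q_i,\qquad I_i=\Big[\min_{l\in J_i}\sigma_l/M,\ \max_{l\in J_i}\sigma_l\Big].$$

Form $A(s)$ as before. Here $\ell_i=\omega$, so the quantity (5) equals $\delta$.

Let $y_n=\sum_{l\ge n}a_le_l$, where $a_0=4/\delta$ and the remaining $a_l>0$ are determined by $M\|y_n\|=2\sigma_n$, $n\ge1$. Put $z_0=y_0$ and

$$f_n=e_{n-2^{i-1}},\qquad z_n=\delta\sigma_nf_n+y_n\qquad(n\in J_i,\ i\ge1).$$

Then $z_n\in y_0+E_n$. Let $Z=\{0,z_0,z_1,\dots\}$. Let $U_n$ be the closed ball about $z_n$, of radius $2/\delta$ for $n=0$ and of radius $\delta\sigma_n/2$ for $n\ge1$.

For $n\in J_i$, $i\ge1$, the norms of the points of $U_n$ lie in $I_i$. On $U_0$ the norms exceed $8$. Within a block the $f_n$ are orthonormal and orthogonal to the $y_n$. It follows that the balls are disjoint. It also follows that each $z_n$, $n\ge1$, is at distance at least $3\delta\sigma_n/4$ from the rest of $Z$.

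For $n\ge1$ identify the plane of $e_n,h$ with $\mathbb C$ by $e_n=1$, $h=\mathrm i$, and let $\Pi_n$ be the orthogonal projection onto it. Writing $\xi=z-z_n$, put

$$T_n(z)=\sigma_ne_n-My_n-\delta(\xi,f_n)e_n+\sigma_nR(\Pi_n\xi/\sigma_n)-M\Pi_n\xi,$$

$$\theta_n(z)=\min\Big\{1,\Big(\frac{4\|\xi\|}{\delta\sigma_n}-1\Big)_+\Big\}.$$

By (6), $\|T_n\|\le K\sigma_n$ on $U_n$, where $K$ depends only on $\delta$. For $n\in J_i$ the values of $T_n$ lie in the range of $Q_i$. Define

$$\Phi(z)=A(\|z\|)z+\frac8\delta\operatorname{dist}(z,Z)\,h'-\Big(1-\frac\delta2\|z-z_0\|\Big)_+My_1+\sum_{n\ge1}\big(1-\theta_n(z)^2\big)T_n(z).$$

Then

$$\Phi(0)=0,\qquad\Phi(z_0)=a_0e_0,\qquad\Phi(z_n)=\sigma_n(\delta f_n+e_n)\quad(n\ge1). \tag{7}$$

c) *Monotonicity and the Lipschitz condition.* We claim that

$$\Phi\in\mathcal M\big(1-2\delta,\,(1+3\delta)\omega\big). \tag{8}$$

Consider first $U_n$ with $n\in J_i$, $i\ge1$, and omit the indices. The derivative in a unit direction $v$ is

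$$\dot\Phi=P-(1-\theta^2)\delta(v,f)e-2\theta\dot\theta\,T+bh',$$

where $|b|\le8/\delta$, $\|2\dot\theta T\|\le8K/\delta$, and

$$P=A(v-\Pi v)+\big[\theta^2M\Pi v+(1-\theta^2)\dot R\big].$$

Here $\dot R$ is the derivative of $\sigma R(\Pi\xi/\sigma)$. The two parts of $P$ are orthogonal. By (6), $\|P\|\le1+(1+2\delta)\omega$ and

$$(P,v)\ge1+\delta\omega\big(\|Qv\|^2-(1-\theta^2)\|\Pi v\|^2\big)\ge1+\frac{\delta\omega}2\big(\theta^2\|Qv\|^2+(v,h')^2\big).$$

The other terms change $(\dot\Phi,v)$ by at most $\delta+8K\delta^{-1}\theta\|Qv\|+8\delta^{-1}|(v,h')|$. Completing the squares, we get

$$(\dot\Phi,v)\ge1-\delta-\frac{32(K^2+1)}{\delta^3\omega},\qquad\|\dot\Phi\|\le1+(1+2\delta)\omega+\delta+\frac{8(K+1)}\delta.$$

In $U_0$ and outside all the balls, $\dot\Phi$ differs from $A(\|z\|)v+bh'$ by at most $\delta$. Moreover $\|A(s)\|\le M$ and $(A(s)v,v)\ge1+\delta\omega(v,h')^2$. So the same estimates hold there. For large $\omega$ they give (8).

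d) *An estimate in each ball.* We show that for $j\ge1$ and $z\in W\cap U_j$,

$$\text{the component of }\Phi(z)\text{ in }\operatorname{span}(f_j,e_j,h,h')\text{ has norm greater than }\lambda c\sigma_j. \tag{9}$$

Write $\sigma=\sigma_j$, $\xi=z-z_j$, $t=(\xi,f_j)$ and $p=(\xi,e_j)$. If $\|\xi\|\ge\delta\sigma/4$, then $\operatorname{dist}(z,Z)\ge\delta\sigma/4$, and the coordinate along $h'$ is at least $2\sigma$.

Otherwise $\theta_j=0$. If $|p|\ge4\sigma/(\delta\omega)$, then by (6) the component in the plane of $e_j,h$ has norm at least $4\sigma-\sigma-\delta|t|\ge2\sigma$.

In the remaining case the coordinates along $f_j,e_j,h$ are $\delta\sigma+t$, $\ \sigma-\delta t+p$ and $\omega p$. Project the first two onto the unit vector $(\delta f_j+e_j)/c$. The sum of the three squares is then seen to be at least

$$(c\sigma+p/c)^2+\omega^2p^2\ge c^2\sigma^2\frac{c^2\omega^2}{1+c^2\omega^2}>\lambda^2c^2\sigma^2.$$

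This proves (9).

e) *The absolute minima.* Let $n\in J_i$, $i\ge1$, and let $z\in y_0+E_n$, $z\ne z_n$. We show that $\|\Phi(z)\|>c\sigma_n=\|\Phi(z_n)\|$.

Since $\|z\|\ge\|y_n\|=2\sigma_n/M$, the point $z$ lies in no ball of a later block. For the same reason $A(\|z\|)$ is a convex combination of $A_1,\dots,A_i$. Thus, for $l\ge n$, the coordinate of $A(\|z\|)z$ along $e_l$ is $Ma_l$. There are five cases.

- If $z$ lies in none of the balls, then $\|\Phi(z)\|\ge M\|y_n\|=2\sigma_n$.

- If $z\in U_0$, then $\|\Phi(z)\|\ge(1-2\delta)\|z\|>4$.

- If $z\in U_j$ with $1\le j<n$, use (9) and $\lambda\sigma_j\ge\sigma_n$.

- If $z\in U_j$ with $j>n$, $j\in J_i$, then $T_j$ does not affect the coordinates $n\le l<j$. Put $X=\sigma_j^2/\sigma_n^2\le\lambda^2$. By (9),
$$\|\Phi(z)\|^2/\sigma_n^2>c^2\lambda^2X+4(1-X)\ge c^2X^2+2c^2(1-X)\ge c^2.$$

- Let $z\in U_n$, so that $\xi=z-z_n\in E_n$. If $\|\xi\|\ge\delta\sigma_n/4$, the coordinate along $h'$ is at least $2\sigma_n$. Otherwise $\Phi(z)-\Phi(z_n)$ equals $A_i\xi-\delta(\xi,f_n)e_n$ plus a multiple of $h'$. This vector is nonzero and orthogonal to $\Phi(z_n)$.

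Now choose $\delta$ with $(1+3\delta)^2\le(1+\varepsilon)(1-2\delta)^2$, and for large $\kappa$ put

$$\omega=\kappa\,\frac{1-2\delta}{1+3\delta},\qquad F(x)=\frac k{1-2\delta}\,\Phi(x+y_0).$$

By (8), $F\in\mathcal M(k,m)$. By (7), e) and induction, $V_n=E_n$ and $u_n=z_n-y_0$ is the unique minimum point. Only $O(\ln n)$ blocks end before step $n$. Therefore

$$\lim\rho_n^{1/n}=\lambda\ge1-\frac1{2\omega^2}\ge1-\frac{1+\varepsilon}{2\kappa^2}.\qquad∎$$

**3.** The two examples are slow for different reasons. Call $F\in\mathcal M(k,m)$ *nearly linear on small scales* if there are linear operators $A_s\in\mathcal M(k,m)$, $s>0$, such that for every fixed $C$

$$\sup_{\|z\|\le Cs}\|F(x^*+z)-A_sz\|=o(s),\qquad s\to0. \tag{10}$$

Every operator of the class that is Fréchet differentiable at $x^*$ has this property. So does the operator of Theorem 1, with $A_s=A(s)$, because for it the quantities (5) tend to zero.

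**Theorem 3.** *Let $F\in\mathcal M(k,m)$ be nearly linear on small scales. Then the factor of the Galerkin method is at most the number $q$ in (2), and for every $\kappa>1$ this bound is attained in that class. The factor of the method of least squares is at most $\sqrt\nu=1-1/(2\kappa)+O(\kappa^{-2})$, where $\nu=\sqrt{1+\kappa^{-2}}-\kappa^{-1}$.*

**Proof.** For the Galerkin method we estimate a corner entry of an inverse matrix by polynomial approximation (cf. $^{(14)}$). The function $1/\varphi$ maps the exterior of the unit disk onto the complement of the convex compact set $\{1/b:b\in\Omega\}$. It fixes $\infty$ and sends $1/q$ to $0$.

Fix $q'\in(q,1)$. The Bernstein–Walsh theorem $^{(15)}$, applied to the function $1/\zeta$ on that set, gives polynomials $p_N$ of degree less than $N$ with

$$\max_{b\in\Omega}|b-p_N(1/b)|=o(q'^N).$$

Fix $N$ for which this maximum is less than $q'^N/(3m\kappa)$. It suffices to show that $\rho_{n+N}\le q'^N\rho_n$ for all large $n$.

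Suppose that this fails for infinitely many $n$, and use the notation of part I of the proof of Theorem 1. By (3), $\rho_j\le\kappa^2\rho_i$ for $j\ge i$. Hence, along a subsequence, the ratios $\rho_{n+j}/\rho_n$, $0\le j\le N$, have positive finite limits $t_j$, with $t_N\ge q'^N$. Put $s=\rho_n$. We may also assume that the limits

$$B_{lj}=\lim\,(A_s^{-1}e_{n+j},e_{n+l}),\qquad0\le l,j\le N,$$

exist. For a complex unit vector $x$ we have

$$\operatorname{Re}(A_s^{-1}x,x)\ge k\|A_s^{-1}x\|^2\ge k\max\{|(A_s^{-1}x,x)|^2,\,m^{-2}\}.$$

So the numerical range of $B$ lies in $\Omega$, and in particular $B$ is invertible.

By (10), $A_s^{-1}e_{n+j}=z_{n+j}/\rho_{n+j}+o(1)$. Let $\epsilon_0,\dots,\epsilon_N$ be the standard basis of $\mathbb R^{N+1}$. Since $z_{n+j+1}-z_{n+j}\in V_{n+j+1}$, we have

$$B(t_{j+1}\epsilon_{j+1}-t_j\epsilon_j)\in\operatorname{span}(\epsilon_0,\dots,\epsilon_j),\qquad j<N.$$

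These vectors are linearly independent. It follows that $B^{-1}$ maps $\operatorname{span}(\epsilon_0,\dots,\epsilon_j)$ into $\operatorname{span}(\epsilon_0,\dots,\epsilon_{j+1})$. Therefore the entry $(N,0)$ of $p_N(B^{-1})$ vanishes.

The Crouzeix–Palencia theorem $^{(16)}$ states that $\|f(B)\|\le(1+\sqrt2)\max|f|$ for $f$ holomorphic near the numerical range of $B$, the maximum being taken over that range. With $f(b)=b-p_N(1/b)$ it gives $B_{N0}<q'^N/(m\kappa)$. But (3) gives

$$B_{N0}=\lim a_{n+N}/\rho_n\ge t_N/(m\kappa),$$

a contradiction. The bound $q$ is attained by the operator of Theorem 1.

For least squares we prove that $\limsup\rho_{n+1}/\rho_{n-1}\le\nu$. Since $\rho_{n+1}\le\rho_n$, only indices with $\rho_n\ge\nu\rho_{n-1}$ need be considered. For these put $s=\rho_n$ and $X=\rho_{n-1}^2/s^2-1$. Then $X$ is bounded, and $X\ge\mu^{-2}-1>\kappa^{-2}$.

Let $\bar r$ be the element of least norm in $A_s(V_n-x^*)$, so that $\bar r\perp A_sV_n$. The corresponding point of $V_n$, as well as $u_n$ and $u_{n-1}$, lies within $O(s)$ of $x^*$. By (10) and the minimality of $u_n$, we have $\|\bar r\|=s+o(s)$. The theorem of Pythagoras now gives, for $w=r_n-r_{n-1}$,

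$$r_n=\bar r+o(s),\qquad\|w\|^2=(X+o(1))s^2.$$

Since $r_{n-1}\in V_n$, we also have $(r_n,A_sw)\ge(k-o(1))s^2$. Testing the point $u_n-kw/(m^2X)\in V_{n+1}$ yields

$$\frac{\rho_{n+1}^2}{\rho_{n-1}^2}\le\frac{1-1/(\kappa^2X)}{1+X}+o(1)=\frac Y{(Y+\kappa^{-2})(Y+1+\kappa^{-2})}+o(1),\qquad Y=X-\kappa^{-2}.$$

The maximum of the last fraction over $Y>0$ is $\nu^2$. ∎

For large $\kappa$, therefore, no operator as slow as that of Theorem 2 can be Fréchet differentiable at the solution. For the operator of Theorem 1, the two methods converge at rates of different orders in $\kappa$, which cannot happen for a linear operator.

Our lower bounds concern the asymptotic factor: in both examples the error drops sharply at the steps $n=2^i$. For fixed $\kappa$, the exact worst factors over the whole class $\mathcal M(k,m)$ are not determined here.

## CITED LITERATURE

1. R. I. Kachurovskii, *Three theorems on nonlinear equations with monotone operators*, DAN (1968); SovietRxiv ru-196801.74513.
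2. E. H. Zarantonello, *Solving Functional Equations by Contractive Averaging*, MRC Report 160, Madison, 1960.
3. S. C. Eisenstat, H. C. Elman, M. H. Schultz, SIAM J. Numer. Anal., 20, 345 (1983).
4. B. Beckermann, S. A. Goreinov, E. E. Tyrtyshnikov, SIAM J. Matrix Anal. Appl., 27, 772 (2005).
5. H. Shugart, J. M. Altschuler, arXiv:2511.03052.
6. Yu. Nesterov, L. Scrimali, Discrete Contin. Dyn. Syst., 31, 1383 (2011).
7. A. S. Nemirovskii, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, 1983.
8. Y. Drori, A. B. Taylor, Math. Program., 184, 183 (2020); arXiv:1803.05676.
9. I. Kuruzov, I. Dorofeev, A. Gasnikov, arXiv:2611.00727.
10. Y. He, arXiv:2501.09634.
11. *Asymptotic convergence of nonlinear GMRES: sharp rates and irregular residual behavior*, arXiv:2612.47292.
12. M. G. Krein, Mat. Sbornik, 20, 431 (1947).
13. F. John, Comm. Pure Appl. Math., 14, 391 (1961).
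14. S. Demko, W. F. Moss, P. W. Smith, Math. Comp., 43, 491 (1984).
15. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 1935.
16. M. Crouzeix, C. Palencia, SIAM J. Matrix Anal. Appl., 38, 649 (2017).
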